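\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Correct-Decoding Exponent of the Two-User\\
Multiple-Access Channel Is Uncomputable}
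\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Above the capacity of a discrete memoryless channel, the best probability of
correct decoding decays with an exponent given by the single-letter formula of
Arimoto and Dueck--K\"orner. This paper shows that there is no computable
counterpart for two transmitters. No algorithm, given a two-user discrete
memoryless multiple-access channel and a rate pair, approximates the
correct-decoding (strong-converse) exponent to within any fixed additive
constant. The messages are independent and uniform, the error criterion is the
average one, and the transition probabilities are positive rationals; the
alphabets are finite and part of the input. Consequently, every computable
hierarchy of converse bounds on the exponent is loose by an unbounded amount,
although the capacity region of the same model is single-letter. The proof
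constructs a channel on which nearly optimal correlation between the two
codebooks forces the channel uses to be paired by permutations, and then invokes
the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky, and Vidick.
\end{abstract}

\section{Introduction}\label{sec:intro}

Elkayam and Feder~\cite{EF} identify the correct-decoding probability of a code
with the upper tail of its pairwise-error spectrum. With one transmitter, the
optimization of this spectrum over the prior is convex, and the exponent of the
best code is known at all rates~\cite{Arimoto,DK}. With two transmitters the
fixed-code identity persists, but the two priors enter through their product.
The precise nature of this obstruction, and the loss incurred by relaxing it,
are left open in~\cite{EF}.

For independent messages one might expect the obstruction to disappear at large
blocklength. The capacity region of the multiple-access channel (MAC) is
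single-letter~\cite{Ahlswede71,Liao}, and the strong converse
holds~\cite{Dueck,Ahlswede82}. We show that it survives in the exponent of the
correct-decoding probability, and that no computable method removes it:
\emph{as a function of the channel and the rates, this exponent cannot be
approximated by any algorithm} (Theorem~\ref{thm:main}). The result concerns all
finite alphabets together; nothing is claimed about alphabets of a fixed size.

Outside the capacity region only a small fraction of the message pairs is
decoded correctly, and on those pairs the two codewords may be correlated. The
proof turns the best use of that correlation into a combinatorial problem, in
three steps.
\begin{itemize}
\item \textbf{A price for correlation} (Section~\ref{sec:exponent}): the Legendre
transform of the exponent is an optimization over joint laws of $n$-letter
inputs, in which dependence is paid for by $I(X_1;X_2)$. Any single-letter payoff
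can be built into the channel.
\item \textbf{A channel that forces a pairing} (Section~\ref{sec:channel}): each
terminal sends a vector of signs, each output copies one of the two terminals at
random, and a weak \emph{antisymmetric} correlation is rewarded. The net reward
doubles if the coordinates are paired, with one terminal repeating its sign and
the other reversing it. We prove that this is optimal to leading order, and that
every nearly optimal law contains such a pairing.
\item \textbf{Testing the pairing} (Section~\ref{subsec:converse}): the pairing
defines permutations of the channel uses. Further outputs check which words in
these permutations fix a given use. The best score in such a test is known to be
uncomputable.
\end{itemize}
The undecidability theorem of~\cite{BCLV,BCV} is the only deep result used as a
black box. It is recalled in the next section. Proofs that are sketched in the
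body are given in full in the appendices.

\section{Recap of the Tools}\label{sec:recap}

Logarithms are natural. For a vector $v$, $|v|$ is the Euclidean norm, and for a
random vector $\|v\|\triangleq(\E|v|^2)^{1/2}$. For a matrix $M$, $|M|_F$ and
$|M|_1$ are the Frobenius and trace norms, and
$\langle M,M'\rangle=\tr(M\tp M')$. The entrywise product is written $\circ$. A
\emph{fresh sign} is a uniform element of $\{\pm1\}$ independent of everything
else.

\subsection{Subgroup tests}

A \emph{test} consists of a finite nonempty set $\cS$ of generators, a finite
set $\cR$ of nonempty words in the letters $\cS\cup\cS^{-1}$, and a rational
score $\cA:2^{\cR}\to[0,1]$. An \emph{action} $\sigma$ on $[n]$ assigns a
permutation $\sigma_s$ to each $s\in\cS$. It extends to words by
$\sigma_{s^{-1}}=\sigma_s^{-1}$ and
$\sigma_{g_k\cdots g_1}=\sigma_{g_k}\cdots\sigma_{g_1}$. Put
\[
\val(\sigma)\triangleq\frac1n\sum_{j=1}^n\cA\bigl(\{r\in\cR:\sigma_rj=j\}\bigr),
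\qquad
\val_n\triangleq\max_{\sigma\text{ on }[n]}\val(\sigma),
\qquad
\val\triangleq\sup_n\val_n .
\]
The number $\val$ is the \emph{sofic value} of~\cite{BCLV}, with the challenges
of the test averaged into one score.

\begin{proposition}[Undecidability of the sofic value~{\cite[Thms.~7.3--7.4]{BCLV}, \cite[Thm.~2.31]{BCV}}]\label{prop:sofic}
No algorithm, given a test and a rational $\eta>0$, computes $\val$ to within
$\eta$.
\end{proposition}

\subsection{Transportation}

\begin{proposition}[Marton's inequality~\cite{Marton86}]\label{prop:marton}
Let $\pi$ be a product law on a product of $m$ finite sets, and let $\nu$ be any
law on the same space. There is a coupling of $\nu$ and $\pi$ under which the
expected number of differing coordinates is at most $\sqrt{mD(\nu\|\pi)/2}$.
\end{proposition}

\section{The Correct-Decoding Exponent}\label{sec:exponent}

\subsection{Setup}

Fix a MAC $W(y\mid x_1,x_2)$ with finite alphabets $\cX_1,\cX_2,\cY$, and rates
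$R_1,R_2\ge0$. A code is a pair of lists $\cC_i$ of
$M_i=\lfloor e^{nR_i}\rfloor$ words in $\cX_i^n$. With independent uniform
messages and maximum-likelihood decoding, the best correct-decoding probability
is
\[
P_c^\star(n)=\frac{N_n}{M_1M_2},\qquad
N_n\triangleq\max_{\cC_1,\cC_2}\sum_{y\in\cY^n}\
\max_{x_1\in\cC_1,\,x_2\in\cC_2}W^n(y\mid x_1,x_2).
\]
Concatenating codes gives $N_{n+n'}\ge N_nN_{n'}$, so the following limit exists.

\begin{definition}[Correct-decoding exponent]
\begin{equation}\label{eq:exp}
E_c(R_1,R_2;W)\triangleq\lim_{n\to\infty}-\frac1n\log P_c^\star(n)
=R_1+R_2-\Gamma(R_1,R_2),\qquad \Gamma\triangleq\sup_n\frac1n\log N_n .
\end{equation}
\end{definition}

The function $\Gamma$ is non-decreasing in each rate, and constant in $R_i$ for
$R_i\ge\log|\cX_i|$. It is $1$-Lipschitz in each rate, because if a codebook is
split into $k$ parts, one part retains a fraction $1/k$ of the sum.

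\subsection{Uncomputability}

An \emph{instance} is a two-user MAC with strictly positive rational transition
probabilities, together with a rational rate pair.

\begin{theorem}[Uncomputability of the exponent]\label{thm:main}
Fix any $B>0$. No algorithm returns, for every instance, a number within $B$ of
$E_c(R_1,R_2;W)$.
\end{theorem}

The proof is completed in Section~\ref{subsec:final}.

\begin{corollary}[Computable converses are loose]\label{cor:loose}
Suppose an algorithm produces, for every instance, a sequence of rational lower
bounds $L_1,L_2,\ldots$ on $E_c$. Then $E_c-\sup_kL_k$ is unbounded over
instances.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:exp}, exhaustive search over codes produces upper bounds that
converge to $E_c$. If the gap never exceeded an integer $B$, we could run both
procedures until their outputs are within $B+1$. This contradicts
Theorem~\ref{thm:main}.
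\end{IEEEproof}

The corollary applies to any hierarchy of relaxations of the product-prior
problem of~\cite{EF} whose exponents can be computed level by level.
Theorem~\ref{thm:main} also excludes every single-letter or finite-letter formula
that can be evaluated to a prescribed accuracy, with or without auxiliary random
variables.

\subsection{Variational form}

Below, $Q$ is a joint law of $(X_1,X_2,Y)$ on $\cX_1^n\times\cX_2^n\times\cY^n$,
and $X=(X_1,X_2)$. For $0<\lambda<1$ let
\[
\Lambda_\lambda(W)\triangleq\sup_{R_1,R_2\ge0}
\bigl\{\Gamma(R_1,R_2)-\lambda(R_1+R_2)\bigr\}.
\]

\begin{theorem}[Multi-letter form]\label{thm:var}
\begin{equation}\label{eq:var}
\Lambda_\lambda(W)=\sup_n\frac1n\max_Q
\bigl\{H(Y)+\E\log W^n(Y\mid X)-\lambda I(X;Y)-\lambda I(X_1;X_2)\bigr\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof sketch]
For the upper bound, let $X$ be the decoded pair. For the lower bound, cover the
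typical outputs with two random codebooks. See Appendix~\ref{app:var}.
\end{IEEEproof}

It is convenient to allow a payoff. Given a MAC $V$, a function
$c:\cX_1\times\cX_2\to\mathbb R$, and $\mu>0$, define
\begin{equation}\label{eq:F}
F(Q)\triangleq\E\sum_{j=1}^nc(X_{1j},X_{2j})-I(X_1;X_2)
-D(Q_{Y|X}\|V^n\mid Q_X)-\mu D(Q_Y\|\Unif),
\end{equation}
and set $\Phi_n\triangleq\frac1n\max_QF(Q)$ and $\Phi\triangleq\sup_n\Phi_n$.

\begin{lemma}[Absorbing a payoff]\label{lem:payoff}
From rational $(V,c,\mu)$ one can compute, to any accuracy, a MAC $W$ and a
number $b$ such that $\Lambda_\lambda(W)=\lambda\Phi+b$, where
$\lambda=1/(1+\mu)$.
\end{lemma}

\begin{IEEEproof}[Proof sketch]
Adjoin an additive-noise link whose noise level depends on $(x_1,x_2)$; see
Appendix~\ref{app:var}.
\end{IEEEproof}

\subsection{Relation to known results}

Hardness results for the MAC with independent messages were known at the level of
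running time, for the capacity region~\cite{LALS} and for the one-shot success
probability~\cite{FF}. Both of those quantities are computable. Undecidability is
known for network coding over general networks~\cite{Li}, and uncomputability has
recently been shown for the capacity of Gaussian networks~\cite{Gauss} and for
quantum capacity~\cite{Quantum}. The last of these also starts from
Proposition~\ref{prop:sofic}.

The covering rate $I(X;Y)+I(X_1;X_2)$ in \eqref{eq:var} is familiar from multiple
descriptions~\cite{EGC} and coordination~\cite{CPC}. That weak correlation has a
linear benefit and a quadratic cost is also behind the cooperation gains
of~\cite{NEL}. Lemma~\ref{lem:couple} is a binary case of Marton's conditional
transportation inequality~\cite{Marton96}, and Step~4 of
Appendix~\ref{app:rigid} is in the spirit of the Friedgut--Kalai--Naor
theorem~\cite{FKN}. The contribution here is the channel of the next section,
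with its sharp converse and the description of its near-optimizers.

\section{A Channel That Runs a Subgroup Test}\label{sec:channel}

\subsection{Setup}

Fix a test $(\cS,\cR,\cA)$ and an even $L\ge4+4\sum_{r\in\cR}|r|$. Each channel
use has one \emph{port} for each letter $g\in\cS\cup\cS^{-1}$, and each port has
\emph{slots} $\ell=0,\dots,L-1$. Over $n$ uses the slots are the triples
$t=(j,g,\ell)$, and there are $T=2n|\cS|L$ of them.

\emph{Inputs.} Terminal~1 sends a sign $x_t$ in every slot, and in every use a
\emph{color} $\kappa_r(j)\in\{0,1,2,3\}$ for each $r\in\cR$. Color $0$ is a claim
that $r$ fixes $j$. Terminal~2 sends a sign $\tilde x_t$ in every slot. Thus
$X_1=(x,\kappa)$ and $X_2=\tilde x$. We write
\[
w=x\circ\tilde x,\qquad p=(x+\tilde x)/2,\qquad q=(x-\tilde x)/2 .
\]

\emph{Outputs.} The output $Y$ of the channel $V$ is a string of signs, of three
kinds. All coins are independent.
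\begin{enumerate}
\item \emph{Main outputs.} In each slot, $y_t$ equals $x_t$ or $\tilde x_t$
according to a fair coin.
\item \emph{Direction outputs.} Use $j$ outputs $w_{(j,s,0)}$ for each $s\in\cS$.
\item \emph{Word outputs.} For each word $r=g_k\cdots g_1\in\cR$ and each
$i\in\{0,1,2,3\}$, reserve distinct nonzero indices $\ell_1,\dots,\ell_k$ that
serve no other pair $(r,i)$. For this pair, use $j$ outputs the $k-1$
\emph{relays}
\[
w_{(j,g_h^{-1},\ell_h)}\,w_{(j,g_{h+1},\ell_{h+1})},\qquad 1\le h<k .
\]
It also has a \emph{head} $w_{(j,g_1,\ell_1)}$ and a \emph{tail}
$w_{(j,g_k^{-1},\ell_k)}$. Each of these is either \emph{shown} or replaced by a
fresh sign. For $i=0$, a fair coin selects exactly one of them to be shown if
$\kappa_r(j)=0$, and only the tail is shown otherwise. For $i\ge1$, both are
shown if $\kappa_r(j)=i$, and neither is shown otherwise.
\end{enumerate}
The outputs of a use depend only on the inputs of that use, so $V$ is a
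memoryless MAC.

\emph{Payoff.} Choose distinct rationals $\beta_{s,\ell}\in(0,\frac12]$ for
$s\in\cS$ and $1\le\ell<L$. Let $K_s$ be the antisymmetric tridiagonal
$L\times L$ matrix with $(K_s)_{\ell-1,\ell}=\beta_{s,\ell}$. It is invertible
because $L$ is even. Let $K$ be the $T\times T$ block-diagonal matrix with block
$K_s$ on every port with letter $s^{\pm1}$. The operator norm and the absolute row
sums of $K$ are at most $1$, and $\beta_*\triangleq|K|_F^2/n$ does not depend on
$n$. For a small rational $\delta>0$ set
\[
\mu=\delta^2,\qquad\rho=\delta^{14},
\]
and let $c$ be the single-letter payoff whose sum over the $n$ uses is
\begin{equation}\label{eq:payoff}
\rho\,x\tp K\tilde x+\rho\delta^4\,x\tp\tilde x+\delta\rho^2A(\kappa),
\qquad
A(\kappa)\triangleq\sum_{j=1}^n\cA\bigl(\{r:\kappa_r(j)=0\}\bigr).
\end{equation}
The first term creates the pairing, the second excludes constant inputs, and the
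third pays the claimed score.

From here on, constants in $O(\cdot)$ are computable from the test and do not
depend on $n$, $\delta$, or $Q$. We write $o(T)$ for $O(\delta^{c_0}T)$, where
$c_0>0$ is an absolute constant that may decrease from line to line. The parameter
$\delta$ is below a threshold computable from the test.

\begin{theorem}[The channel computes the test]\label{thm:sim}
For every $n\ge1$,
\[
\Phi_n=\rho^2\bigl(\beta_*+\delta\val_n+O(\delta^{1+c_0})\bigr).
\]
\end{theorem}

Both directions use the following terms. An action $\sigma$ joins the slot
$(j,g,\ell)$ to the slot $(\sigma_gj,g^{-1},\ell)$; such a pair is a \emph{wire}.
A wire is \emph{faulty} unless $w$ takes opposite values at its two ends. For
$r=g_k\cdots g_1$, put $j_0=j$ and $j_h=\sigma_{g_h}j_{h-1}$. The \emph{chain}
$(r,i,j)$ consists of $k+1$ word outputs of the pair $(r,i)$: the head at $j_0$,
the $h$th relay at $j_h$ for $1\le h<k$, and the tail at $j_k=\sigma_rj$. It
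involves both ends of $k$ wires. Different chains have disjoint outputs and
disjoint wires. If the head and tail are both shown and none of the wires is
faulty, the product of the outputs of the chain is $(-1)^k$.

\subsection{Achievability}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:sim}]
Fix an action $\sigma$ on $[n]$. Give the fixed points of $\sigma_r$ color $0$,
and color its other cycles with $\{1,2,3\}$ so that
$\kappa_r(j)\ne\kappa_r(\sigma_rj)$. Then $A(\kappa)=n\val(\sigma)$, and no chain
ever has both its head and its tail shown.

Independently for each $(j,s)\in[n]\times\cS$, draw $a,\tilde a\in\{\pm1\}^L$ with
probability
\[
4^{-L}(1+z),\qquad z\triangleq2\rho\,a\tp K_s\tilde a .
\]
Both marginals are uniform. Send $(a,\tilde a)$ on the port $(j,s)$, and
$(\Sigma a,-\Sigma\tilde a)$ on the port $(\sigma_sj,s^{-1})$, where
$\Sigma=\diag((-1)^\ell)$. Let $Q_{Y|X}=V^n$.

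Since $\Sigma K_s\Sigma=-K_s$, the two ports together contribute $z$ to the first
term of \eqref{eq:payoff}. They contribute $0$ to the second. Moreover,
\[
\E z=4\rho^2|K_s|_F^2,\qquad I(a;\tilde a)=2\rho^2|K_s|_F^2+O(\rho^3).
\]
Summing over $(j,s)$,
\[
F(Q)=\rho^2|K|_F^2+\delta\rho^2n\val(\sigma)-\mu D(Q_Y\|\Unif)+O(\rho^3T).
\]

Let $Q^0$ be the same construction with $a$ and $\tilde a$ independent. We claim
that $Q_Y^0$ is exactly uniform. Under $Q^0$ no wire is faulty, and the values of
$w$ on different wires are independent and uniform. On each wire the terminals
agree at exactly one end. The main output at that end is a uniform sign
independent of $w$, and the main output at the other end is a fresh sign. So the
main outputs are uniform and independent of $w$, hence of all other outputs.
Given the coins that select heads and tails, each remaining output is a fresh
sign or, up to sign, a product of wire values. These products are linearly
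independent over $\mathbb F_2$, because no chain shows both ends. This proves the
claim.

By data processing, $D(Q_Y\|\Unif)\le D(Q_X\|Q_X^0)=O(\rho^2T)$. Since
$\mu=\delta^2$, we obtain $\Phi_n\ge\rho^2(\beta_*+\delta\val_n-O(\delta^2))$.
\end{IEEEproof}

\subsection{Converse}\label{subsec:converse}

The converse must cover every law $Q$, including laws supported on codes with no
visible local structure. The quantity to be controlled is the net gain from
correlation,
\[
\Theta(Q)\triangleq\rho\,\E\,x\tp K\tilde x-I(X_1;X_2).
\]

\begin{theorem}[Correlation bound]\label{thm:corr}
If $F(Q)\ge0$, then
\[
\Theta(Q)\le\rho^2|K|_F^2+O(\delta^2\rho^2T),\qquad
F(Q)\le\Theta(Q)+\delta\rho^2\,\E A(\kappa)+O(\delta^2\rho^2T).
\]
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Let $x'$ be a conditionally independent copy of $x$ given $X_2$. By antisymmetry,
$\E\,x\tp K\tilde x=\E\,(x')\tp K(x+\tilde x)$. The right side is twice the
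correlation of $K\tp x'$ with the main output, which is nearly uniform. The usual
entropy bound on such a correlation loses a factor of two, because half of the
main outputs are noise. The factor is recovered by correlating that noise with
$K\tp x'$ as well. See Appendix~\ref{app:corr}.
\end{IEEEproof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose $F(Q)\ge\rho^2|K|_F^2$. Then $X\sim Q_X$ can be coupled with a random
variable $Z$ and output strings $Y^0,\Xi$ so that:
\begin{enumerate}
\item[(i)] given $(X,Z)$, the string $Y^0$ has law $V^n(\cdot\mid X)$;
\item[(ii)] $\Xi$ is uniform and independent of $Z$, and the Hamming distance
satisfies $\E\,d_H(Y^0,\Xi)=o(T)$;
\item[(iii)] for some action $\sigma$ on $[n]$ that is a function of $Z$, the
expected number of faulty wires is $o(T)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Let $Z$ be a conditionally independent copy of $X_2$ given $X_1$. Uniformity of
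the output makes the second-moment matrices of $x$ and $\tilde x$ given $Z$ add up
to about $2\Id$. Near-equality in Theorem~\ref{thm:corr} then makes them close to
$\Id\pm\Delta$, for a symmetric orthogonal $\Delta$ that nearly anticommutes with
$K$. A fourth-moment identity shows that $\Delta$ is close to a signed permutation
matrix. The distinct weights in $K$ make it pair whole ports. See
Appendix~\ref{app:rigid}.
\end{IEEEproof}

Part (ii) is used as follows. If $\mathcal B$ is a family of disjoint nonempty
sets of output coordinates, chosen as a function of $Z$, then
\begin{equation}\label{eq:parity}
\E\sum_{B\in\mathcal B}\Bigl|\E\Bigl[\prod_{b\in B}Y^0_b\Bigm|Z\Bigr]\Bigr|
\le2\,\E\,d_H(Y^0,\Xi)=o(T),
\end{equation}
since the same conditional expectations vanish for $\Xi$.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:sim}]
We may assume $F(Q)\ge\rho^2|K|_F^2$. Take $Z$ and $\sigma$ from
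Theorem~\ref{thm:rigid}. If a chain has an end that is not shown, the product of
its outputs contains a fresh sign. So the conditional mean of this product given
$Z$ has absolute value at least
\[
\Pr\{\text{both ends are shown}\mid Z\}
-2\Pr\{\text{the chain has a faulty wire}\mid Z\}.
\]
By \eqref{eq:parity} and part (iii), the expected number of chains with both ends
shown is $o(T)$.

Now condition on $(X,Z)$. If $\sigma_rj=j$ but $\kappa_r(j)=i\ne0$, the chain
$(r,i,j)$ has both ends shown. If $\sigma_rj\ne j$ but $\kappa_r(j)=0$, the chain
$(r,0,j)$ has both ends shown with probability at least $1/4$, because its head
and tail belong to different uses. Hence the expected number of pairs $(r,j)$
with a false claim is $o(T)$. It follows that
\[
\E A(\kappa)\le n\,\E\val(\sigma)+o(T)\le n\val_n+o(T).
\]
Theorem~\ref{thm:corr} completes the proof.
\end{IEEEproof}

\subsection{From tests to exponents}\label{subsec:final}

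\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose such an algorithm exists. Since
$E_c(kR_1,kR_2;W^k)=kE_c(R_1,R_2;W)$, it computes $E_c$, and hence $\Gamma$, to any
accuracy on all instances.

This extends to any MAC $W$ whose entries can be computed to any accuracy. The
positive channel $W_\eta=e^{-\eta}W+(1-e^{-\eta})\Unif$ is a degraded version of
$W$ and is entrywise at least $e^{-\eta}W$. Its function $\Gamma$ is therefore
within $\eta$ of that of $W$. Replacing $W_\eta$ by a rational channel whose
entries are within a factor $e^{\eta}$ changes $\Gamma$ by at most another $\eta$.

The supremum defining $\Lambda_\lambda(W)$ may be restricted to
$R_i\le\log|\cX_i|$, and $\Gamma$ is Lipschitz. So a finite grid computes
$\Lambda_\lambda(W)$ to any accuracy. By Lemma~\ref{lem:payoff}, we can then
compute $\Phi$ to any accuracy for the channel built above from any test and any
$\delta$. Theorem~\ref{thm:sim} gives
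\[
\val=\frac{\Phi-\rho^2\beta_*}{\delta\rho^2}+O(\delta^{c_0}),
\]
with a computable constant. Choosing $\delta$ small enough contradicts
Proposition~\ref{prop:sofic}.
\end{IEEEproof}

\begin{remark}[An elementary consequence]
Theorem~\ref{thm:sim} does not rely on Proposition~\ref{prop:sofic}. Take one
generator $s$, the words $s,s^2,\dots,s^k$, and score $1$ when none of them fixes
the point and $0$ otherwise. Then $\val_n=0$ for $n\le k$, while $\val_{k+1}=1$.
The proof of Lemma~\ref{lem:payoff} applies at each $n$ separately. So for every
$k$ there is an explicit MAC, and a $\lambda$, for which the supremum in
\eqref{eq:var} strictly exceeds its first $k$ terms.
\end{remark}

\section{Conclusion}

For the two-user MAC with independent messages, the product form of the encoder
priors leaves the capacity region single-letter but makes the correct-decoding
exponent uncomputable. Correlation between the codewords can be paid for once and
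used twice, and the best arrangement of the reused symbols can encode an
arbitrary subgroup test. Computable relaxations still give valid converses, but
their loss in the exponent is unbounded over channels.

The alphabets in the construction grow with the test. Whether the exponent is
computable for alphabets of a fixed size, in particular for binary inputs, is not
settled here.

\appendices

\section{Variational Proofs}\label{app:var}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:var}]
\emph{($\le$).} Take codebooks attaining $N_n$. Let
$Q_Y(y)=\max_{x_1\in\cC_1,x_2\in\cC_2}W^n(y\mid x_1,x_2)/N_n$, and let $X$ be a
maximizing pair for $Y$. Then $\log N_n=H(Y)+\E\log W^n(Y\mid X)$, and
\[
n(R_1+R_2)\ge H(X_1)+H(X_2)=H(X)+I(X_1;X_2)\ge I(X;Y)+I(X_1;X_2).
\]

\emph{($\ge$).} Fix $n$, a law $Q$ with $\E\log W^n(Y\mid X)>-\infty$, and
$\eta>0$. Set
\[
nR_1=I(X_1;Y)+\eta,\qquad nR_2=I(X_2;X_1,Y)+\eta,
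\]
so that $n(R_1+R_2)=I(X;Y)+I(X_1;X_2)+2\eta$. Draw independent codebooks of
length $kn$ from $Q_{X_1}^k$ and $Q_{X_2}^k$, and let $Y^k\sim Q_Y^k$. Apply the
covering lemma~\cite[Lem.~3.3]{EGK} to the first codebook and then to the second.
With probability tending to $1$, some pair of codewords is jointly typical with
$Y^k$. Hence, for a small enough typicality parameter and large $k$, some code
covers at least $e^{k(H(Y)-\eta)}$ outputs, each with likelihood at least
$e^{k(\E\log W^n(Y\mid X)-\eta)}$. Thus
$n\Gamma(R_1,R_2)\ge H(Y)+\E\log W^n(Y\mid X)-2\eta$. Let $\eta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:payoff}]
In this proof $x=(x_1,x_2)$ is a pair of input letters. Put
$a(x)=\sum_y(e^{c(x)}V(y\mid x))^\lambda$ and $a^*=2\max_xa(x)$. Choose $m$ with
$m^{-(1-\lambda)}<\min_xa(x)/a^*$. Along the segment from the uniform law on
$\mathbb Z_m$ to a point mass, the $\ell_{1+\mu}$ norm increases strictly from
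$m^{-(1-\lambda)}$ to $1$. So we can compute the law $\pi_x$ on this segment whose
norm is $a(x)/a^*$.

Give terminal~1 an additional input $d\in\mathbb Z_m$, and define the MAC
\[
W(y,y'\mid x,d)=\frac{(e^{c(x)}V(y\mid x))^\lambda}{a(x)}\,\pi_x(y'-d).
\]
Then $W^{1+\mu}=(a^*)^{-(1+\mu)}e^cVV'$ entrywise, where $V'(y'\mid x,d)$ is the
channel proportional to $\pi_x(y'-d)^{1+\mu}$. Substituting in \eqref{eq:var}
gives
\[
\Lambda_\lambda(W)=\lambda\Phi'+(1-\lambda)\log(m|\cY|)-\log a^*,
\]
where $\Phi'$ is the value of \eqref{eq:F} for the channel $VV'$.

It remains to check that $\Phi'_n=\Phi_n$. Discarding $d$ and $y'$ cannot increase
any of the three penalties in \eqref{eq:F}, by data processing and convexity.
Conversely, extend any $Q$ by independent uniform inputs $d$ and by outputs drawn
from $V'$. The new outputs are uniform and independent of $(X,Y)$, so $F$ is
unchanged.
\end{IEEEproof}

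\section{Correlation-Bound Proofs}\label{app:corr}

\begin{lemma}[Coupling of conditional means]\label{lem:couple}
Let $a$ be a random element of $\{\pm1\}^m$ and $d=D(P_a\|\Unif)$. There is a
coupling of $a$ with a uniform $b$ such that $\|\E[b\mid a]-a\|^2\le8d$ and
$\|\E[a\mid b]-b\|^2\le8d$.
\end{lemma}

\begin{IEEEproof}
Let $m_t=\E[a_t\mid a^{t-1}]$. The chain rule and Pinsker's inequality give
$\sum_t\E m_t^2\le2d$. Generate the pairs $(a_t,b_t)$ in order, each by a maximal
coupling of its conditional marginals. A mismatch then has probability $|m_t|/2$,
and occurs only when $a_t$ takes its likelier value. The future of $a$ depends on
the past only through $a^t$, and the future of $b$ is independent of the past.
Therefore $\Pr\{a_t\ne b_t\mid a\}\le|m_t|$ and
$\Pr\{a_t\ne b_t\mid b,a^{t-1}\}\le|m_t|$. Both claims follow from
$|a_t-b_t|\le2$ and Jensen's inequality.
\end{IEEEproof}

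For the rest of this appendix, fix $Q$ with $F(Q)\ge0$, and write
\[
I_0=I(X_1;X_2),\qquad D_1=D(Q_{Y|X}\|V^n\mid Q_X),\qquad
D_2=D(Q_Y\|\Unif),\qquad D=D_1+D_2 .
\]
Let $y^0$ be the main output of $V^n$ with input $X$. Given $X$, it equals $x$
outside $N\triangleq\{t:x_t\ne\tilde x_t\}$ and is uniform on $N$. In particular
$\E[y^0\mid X]=p$. Each lemma below also holds with the terminals exchanged, which
replaces $K$ by $-K$.

\begin{lemma}[A uniform substitute for the output]\label{lem:sub}
Let $y'\in\{\pm1\}^T$ be jointly distributed with $X\sim Q_X$, and let
$D'=D(P_{y'|X}\|P_{y^0|X}\mid Q_X)<\infty$. From $(X,y')$ one can generate a
uniform $\xi\in\{\pm1\}^T$ with
\[
\|\E[\xi\mid X,y']-y'\|\le\sqrt{8D'}+4\sqrt D .
\]
Moreover, for any random variable $U$ jointly distributed with $X$,
\begin{equation}\label{eq:mean}
\|\E[p\mid U]\|\le\sqrt{2I(U;X)}+4\sqrt D .
\end{equation}
\end{lemma}

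\begin{IEEEproof}
Let $y$ be the main output under $Q$. Form the Markov chain
$(X,y')\to(X,y^0)\to y\to\xi$. For the first two steps, use
Lemma~\ref{lem:couple} conditionally on $X$, on the coordinates in $N$. For the
last step, use it unconditionally. The three errors in conditional mean have
norms at most $\sqrt{8D'}$, $\sqrt{8D_1}$, and $\sqrt{8D_2}$. Jensen's inequality
and the triangle inequality give the first claim.

For \eqref{eq:mean}, take $y'=y^0$, generated from $X$ alone. Then
$\|\E[\xi-p\mid U]\|\le4\sqrt D$. Since $\xi$ is uniform, Pinsker's inequality in
each coordinate gives $\|\E[\xi\mid U]\|^2\le2I(U;\xi)\le2I(U;X)$.
\end{IEEEproof}

\begin{lemma}[A priori bounds]\label{lem:apriori}
We have $I_0+D=O(\rho^2\delta^{-4}T)$,
$\E\,x\tp\tilde x\le O(\rho\delta^{-2}T)$, and
\begin{equation}\label{eq:alpha}
\|\E[x\mid X_2]\|+\|\E[\tilde x\mid X_1]\|=O(\delta^4\sqrt T).
\end{equation}
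Furthermore, for any $U$ jointly distributed with $X_1$,
\begin{equation}\label{eq:spread}
I(U;X_1)=O(\delta^8T)\quad\Longrightarrow\quad
\|\E[x\mid U]\|=O(\delta^4\sqrt T).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X_1'$ be a conditionally independent copy of $X_1$ given $X_2$, so that
$I(X_1';X)=I_0$. Put $\alpha=\E[x\mid X_2]$ and $K'=K+\delta^4\Id$. Since
$\alpha\tp K\alpha=0$, inequality \eqref{eq:mean} gives
\[
\E\,x\tp K'\tilde x+\delta^4\|\alpha\|^2=2\,\E\,(x')\tp K'p
\le4\sqrt T\bigl(\sqrt{2I_0}+4\sqrt D\bigr).
\]
Together with $F(Q)\ge0$, this yields
\[
I_0+\delta^2D+\rho\delta^4\|\alpha\|^2
\le4\rho\sqrt T\bigl(\sqrt{2I_0}+4\sqrt D\bigr)+\delta\rho^2n
\le\tfrac12(I_0+\delta^2D)+O(\rho^2\delta^{-2}T).
\]
So $I_0+D=O(\rho^2\delta^{-4}T)$ and
$\|\alpha\|^2=O(\rho\delta^{-6}T)=O(\delta^8T)$. Exchanging the terminals gives
the other half of \eqref{eq:alpha}. Similarly,
$\E\,x\tp\tilde x\le2\,\E\,(x')\tp p=O(\rho\delta^{-2}T)$.

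Statement \eqref{eq:spread} depends only on the law of $(U,X_1)$, so we may assume
that $U\to X_1\to X_2$ is a Markov chain. Then $I(U;X)=I(U;X_1)$ and
$\E[x\mid U]=2\E[p\mid U]-\E[\E[\tilde x\mid X_1]\mid U]$. Apply \eqref{eq:mean}
and \eqref{eq:alpha}.
\end{IEEEproof}

The next lemma gives the sharp constant. It allows the two copies of $X_1$ to be
dependent given $X_2$, which is needed in Appendix~\ref{app:rigid}.

\begin{lemma}[Sharp inequality]\label{lem:sharp}
Suppose $(X_1,X_2)$ and $(X_1',X_2)$ both have law $Q_X$, and
$J\triangleq I(X_1';X_1\mid X_2)\le\rho^2T$. Then
\[
\Theta(Q)+\rho\,\E\,(x')\tp Kx\le J+\rho^2\|Kx\|^2+O(\delta^2\rho^2T).
\]
\end{lemma}

\begin{IEEEproof}
Put $v=K\tp x'$, so that $|v_t|\le1$ and $\|v\|=\|Kx\|$. Let
$B=\E\sum_{t\in N}v_t^2$. Given $(X,X_1')$, let $y'_t=x_t$ for $t\notin N$, and let
the $y'_t$ with $t\in N$ be independent signs of mean $2\rho v_t$. Then
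\[
\E\,v\tp y'=\E\,v\tp p+2\rho B .
\]
The conditional divergence of this kernel from $P_{y^0|X}$ is
$2\rho^2B+O(\rho^4T)$, and it equals $I(X_1';y'\mid X)+D'$. Hence $D'=O(\rho^2T)$
and
\begin{equation}\label{eq:info}
I(X_1';X,y')\le I_0+J+2\rho^2B+O(\rho^4T).
\end{equation}

Generate $\xi$ from $(X,y')$ by Lemma~\ref{lem:sub}. By \eqref{eq:info}, we may
apply \eqref{eq:spread} to $X_1'$ with $U=(X,y')$. Therefore
\[
|\E\,v\tp(\xi-y')|\le\|\E[v\mid X,y']\|\cdot\|\E[\xi\mid X,y']-y'\|
=O(\delta^4\sqrt T)\cdot O(\rho\delta^{-2}\sqrt T).
\]
Since $\xi$ is uniform, the Donsker--Varadhan inequality conditional on $X_1'$,
followed by data processing, gives
\[
2\rho\,\E\,v\tp\xi\le I(X_1';X,y')+2\rho^2\|v\|^2 .
\]
Combining the last four displays,
\begin{equation}\label{eq:almost}
2\rho\,\E\,v\tp p\le I_0+J+2\rho^2(\|v\|^2-B)+O(\delta^2\rho^2T).
\end{equation}

Now $2(\|v\|^2-B)=\|v\|^2+\E\sum_tv_t^2\tilde x_tx_t$. The last term is at most
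$\sqrt T\,\|\E[x\mid X_1',X_2]\|$. This is $O(\delta^4T)$ by \eqref{eq:spread},
because $I(X_1',X_2;X_1)=I_0+J$. Finally, the left side of \eqref{eq:almost} equals
$\rho\,\E\,x\tp K\tilde x+\rho\,\E\,(x')\tp Kx$.
\end{IEEEproof}

From now on $Z$ is a conditionally independent copy of $X_2$ given $X_1$, and
\[
G=\E[xx\tp\mid Z],\qquad\tilde G=\E[\tilde x\tilde x\tp\mid Z],\qquad
C=\E[x\tilde x\tp\mid Z].
\]

\begin{lemma}[Second moments]\label{lem:gram}
There are $Y^0$ and $\Xi$ as in Theorem~\ref{thm:rigid}(i)--(ii), with
$\E\,d_H(Y^0,\Xi)=O(\delta^{12}T)$. Moreover,
\begin{equation}\label{eq:gram}
\E|C|_1=O(\delta^4T),\qquad\E|G+\tilde G-2\Id|_1=O(\delta^4T).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $X$, and independently of $Z$, couple $Y\sim Q_{Y|X}$ with
$Y^0\sim V^n(\cdot\mid X)$ by Proposition~\ref{prop:marton}. Next,
$D(P_{Y|Z}\|\Unif\mid P_Z)=D_2+I(Z;Y)\le D_2+I_0$. So a second application,
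conditional on $Z$, couples $Y$ with a uniform $\Xi$. Each use has $O(1)$ outputs,
so the total expected distance is $O(\sqrt{T(D+I_0)})=O(\delta^{12}T)$.

For random vectors $a,b$ we have
\begin{equation}\label{eq:trace}
\E\bigl|\E[ab\tp\mid Z]\bigr|_1\le\|a\|\,\|b\| .
\end{equation}
Since $C=\E[x\,\E[\tilde x\mid X_1]\tp\mid Z]$, the bound on $C$ follows from
\eqref{eq:alpha}. Let $\zeta$ be the main part of $\Xi$, so that
$\|y^0-\zeta\|=O(\delta^6\sqrt T)$. We have $\E[\zeta\zeta\tp\mid Z]=\Id$, while
\[
4\,\E[y^0(y^0)\tp\mid Z]=G+\tilde G+C+C\tp+2\Id-2\diag(C).
\]
Compare the two using \eqref{eq:trace} and $|\diag(C)|_1\le|C|_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:corr}]
Apply Lemma~\ref{lem:sharp} with $X_1'$ and $X_1$ conditionally independent given
$X_2$. Then $J=0$, and $\E\,(x')\tp Kx=0$ by antisymmetry. Together with the same
bound for the other terminal,
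\begin{equation}\label{eq:min}
\Theta(Q)\le\rho^2\min\{\|Kx\|^2,\|K\tilde x\|^2\}+O(\delta^2\rho^2T).
\end{equation}
By \eqref{eq:gram},
\begin{equation}\label{eq:sum}
\|Kx\|^2+\|K\tilde x\|^2=2|K|_F^2+O(\delta^4T).
\end{equation}
This proves the first claim. The second follows from the bound on
$\E\,x\tp\tilde x$ in Lemma~\ref{lem:apriori}.
\end{IEEEproof}

\section{Rigidity Proof}\label{app:rigid}

We keep the notation of Appendix~\ref{app:corr}. For random matrices,
$M\approx M'$ means $\E|M-M'|_1=o(T)$. We write $M_+$ for the positive part of a
symmetric matrix, and use that $\tr M_+$ is monotone in the semidefinite order and
does not increase under compression to a subspace.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Parts (i) and (ii), and hence \eqref{eq:parity}, follow from
Lemma~\ref{lem:gram}. The hypothesis and Theorem~\ref{thm:corr} give
$\Theta(Q)\ge\rho^2|K|_F^2-O(\delta\rho^2T)$. By \eqref{eq:min} and
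\eqref{eq:sum}, it follows that
\begin{equation}\label{eq:tight}
\|Kx\|^2=|K|_F^2+O(\delta T),\qquad
\Theta(Q)\ge\rho^2\|Kx\|^2-O(\delta\rho^2T).
\end{equation}

\emph{Step 1 (a bounded version of $G$).} Put
\[
\hat x=2\,\E[\zeta\mid X_1,Z],\qquad
\hat G=\E[\hat x\hat x\tp\mid Z],\qquad \Psi=\E[x\zeta\tp\mid Z].
\]
Since $2\,\E[y^0\mid X_1,Z]=x+\E[\tilde x\mid X_1]$, we have
$\|\hat x-x\|=O(\delta^4\sqrt T)$, and so $\E|\hat G-G|_1=O(\delta^4T)$. The
coordinates of $\zeta$ are orthonormal given $Z$. Hence
$0\preceq\hat G\preceq4\Id$, and also $\hat G=2\,\E[\hat x\zeta\tp\mid Z]$.
Bessel's inequality gives $\E|2\Psi-\hat G|_F^2\le4\|x-\hat x\|^2$.

Let $M$ be $\hat G$ with its eigenvalues truncated at $2$. As $\tilde G\succeq0$,
\[
\tfrac12|\hat G-M|_F^2\le|\hat G-M|_1=\tr(\hat G-2\Id)_+
\le|\hat G+\tilde G-2\Id|_1 .
\]
Thus $0\preceq M\preceq2\Id$, and by \eqref{eq:gram},
\begin{equation}\label{eq:M}
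\E|G-M|_1=O(\delta^4T),\qquad\E|2\Psi-M|_F^2=O(\delta^4T).
\end{equation}

\emph{Step 2 (an orthogonal matrix).} We apply Lemma~\ref{lem:sharp} with $Z$ in
the role of $X_2$ and two weakly dependent copies of $X_1$. Let
$\tau=\rho\sqrt\delta$. Independently of $Z$, draw uniform sign vectors
$\zeta',\zeta$ as follows. For each nonzero entry $K_{tu}$ above the diagonal, the
pair $(\zeta'_t,\zeta_u)$ has correlation $\tau K_{tu}$. These pairs are disjoint.
They and the remaining coordinates are independent. Now draw $X_1$ from its
conditional law given $(Z,\zeta)$, and independently draw $X_1'$ from the same
kernel applied to $(Z,\zeta')$. Both $(X_1,Z)$ and $(X_1',Z)$ have law $Q_X$, and
$J\le I(\zeta';\zeta)\le\tau^2T$.

Fix $Z$ and expand $\E[x\mid Z,\zeta]=\sum_Sf_S\prod_{t\in S}\zeta_t$. Then
$\sum_S|f_S|^2\le T$, and the vectors $f_{\{t\}}$ are the columns of $\Psi$. A
monomial of degree $d$ in $\zeta'$ is correlated with at most one monomial in
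$\zeta$, and conversely. That monomial has the same degree, and the correlation is
at most $\tau^d$. In $\E[(x')\tp Kx\mid Z]$, degree $0$ contributes
$f_\emptyset\tp Kf_\emptyset=0$. Since $\Psi\tp K\Psi$ is antisymmetric, degree
$1$ contributes
\[
\tfrac\tau2\langle K,\Psi\tp K\Psi\rangle=\tfrac\tau2\langle\Psi K,K\Psi\rangle .
\]
The higher degrees contribute at most $\tau^2T$ in absolute value. So
Lemma~\ref{lem:sharp}, \eqref{eq:tight}, and \eqref{eq:M} give
\begin{equation}\label{eq:iso}
\E\langle MK,KM\rangle\le O(\sqrt\delta\,T).
\end{equation}
This depends only on the law of $Z$, and we now return to the original coupling.

Write $M=\Id+\Delta_0$, so that $\Delta_0$ is a symmetric contraction. By
\eqref{eq:tight} and \eqref{eq:M}, $\E\tr(K\tp K\Delta_0)=O(\delta T)$. Expanding,
and using $KK\tp=K\tp K$,
\[
\langle MK,KM\rangle-2\tr(K\tp K\Delta_0)
=\tfrac12|K\Delta_0+\Delta_0K|_F^2+\tr\bigl(K\tp K(\Id-\Delta_0^2)\bigr).
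\]
Both terms on the right are nonnegative, so both have expectation $o(T)$. The
least singular value of $K$ is positive and independent of $n$. Hence
$\E\tr(\Id-\Delta_0^2)=o(T)$.

Round each eigenvalue of $\Delta_0$ to a nearest element of $\{\pm1\}$. This gives
a symmetric orthogonal matrix $\Delta\approx\Delta_0$, a function of $Z$, with
\begin{equation}\label{eq:Delta}
G\approx\Id+\Delta,\qquad\tilde G\approx\Id-\Delta,\qquad
\E|\Delta K\Delta+K|_F^2=o(T).
\end{equation}
Since $(\Id-\Delta)(\Id+\Delta)=0$ and $G_{tt}=1$, it follows that
\begin{equation}\label{eq:lin}
\|\Delta x-x\|^2=o(T),\qquad\|\Delta\tilde x+\tilde x\|^2=o(T),\qquad
\E\sum_t|\Delta_{tt}|=o(T).
\end{equation}

\emph{Step 3 (second moments of $w$).} Let $P=\Delta\circ\Delta$. This matrix is
symmetric and doubly stochastic, and $\E\tr P=o(T)$. We claim that
\begin{equation}\label{eq:w}
\E[ww\tp\mid Z]\approx\Id-P .
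\end{equation}
Put $G'=\E[\tilde x\tilde x\tp\mid X_1]$, which equals
$\E[\tilde x\tilde x\tp\mid X_1,Z]$. Apply \eqref{eq:gram} with the terminals
exchanged. Its conditioning variable then has the same joint law with $X_2$ as
$X_1$ does, so $\E\tr(G'-2\Id)_+=o(T)$.

Let $\Pi=(\Id-\Delta)/2$, an orthogonal projection. By \eqref{eq:lin} and the
analogue of \eqref{eq:trace} given $(X_1,Z)$, we have $G'\approx\Pi G'\Pi$. The
positive part of $\Pi(G'-2\Id)\Pi$ has expected trace $o(T)$. The matrix itself
has expected trace $T-2\,\E\tr\Pi+o(T)=\E\tr\Delta+o(T)=o(T)$. Its expected trace
norm is therefore $o(T)$, which says that $G'\approx\Id-\Delta$.

Entrywise multiplication by a positive semidefinite matrix increases the trace
norm by at most a factor of its largest diagonal entry. Thus
\[
\E[ww\tp\mid Z]=\E[(xx\tp)\circ G'\mid Z]\approx G\circ(\Id-\Delta)
\approx(\Id+\Delta)\circ(\Id-\Delta)=\Id-P .
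\]

\emph{Step 4 (fourth moments).} Write $y^0=p+\varepsilon\circ q$, where
$\varepsilon$ is a uniform sign vector independent of $(X,Z)$. By \eqref{eq:lin},
$\|\Delta p-q\|^2=o(T)$. Hence
\[
\psi\triangleq q+\Delta(\varepsilon\circ q)
\qquad\text{satisfies}\qquad\|\Delta\zeta-\psi\|^2=o(T).
\]
The rows of $\Delta$ are unit vectors. By Khintchine's inequality, all coordinates
of $\Delta\zeta$ and of $\psi$ have sixth moments bounded by an absolute constant.
The bound $|a^4-b^4|\le2|a-b|(|a|^3+|b|^3)$ and Cauchy--Schwarz then give
\begin{equation}\label{eq:four1}
\E\sum_t\psi_t^4=\E\sum_t(\Delta\zeta)_t^4+o(T)=3T-2\,\E\tr P^2+o(T).
\end{equation}

We compute the left side in a second way. Since $q_t^4=q_t^2=(1-w_t)/2$,
\begin{align*}
\E[\psi_t^4\mid X,Z]
&=3\Bigl(q_t^2+\sum_uP_{tu}q_u^2\Bigr)^2-2q_t^4-2\sum_u(P_{tu})^2q_u^4\\
&=3\Bigl(1-\tfrac12\bigl((\Id+P)w\bigr)_t\Bigr)^2-(1-w_t)
-\sum_u(P_{tu})^2(1-w_u).
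\end{align*}
Sum over $t$. The terms linear in $w$ have bounded coefficients that are functions
of $Z$. They contribute $o(T)$, because $\E[w_t\mid Z]=C_{tt}$. Therefore
\begin{equation}\label{eq:four2}
\E\sum_t\psi_t^4=2T+\tfrac34\|(\Id+P)w\|^2-\E\tr P^2+o(T).
\end{equation}
By \eqref{eq:w}, and since $\tr P^3\ge0$,
\[
\|(\Id+P)w\|^2=\E\tr(\Id+P-P^2-P^3)+o(T)\le T-\E\tr P^2+o(T).
\]
Comparing \eqref{eq:four1} with \eqref{eq:four2} gives
$T-\E\tr P^2\le\frac34(T-\E\tr P^2)+o(T)$. As
$\sum_u(P_{tu})^2\le\max_uP_{tu}$, we conclude that
\begin{equation}\label{eq:perm}
\E\sum_t\bigl(1-\max_uP_{tu}\bigr)=o(T).
\end{equation}

\emph{Step 5 (pairing the slots).} Pair distinct slots $t$ and $u$ if
$P_{tu}>1/2$, and write $u=\bar t$. Each slot has at most one partner. By
\eqref{eq:perm} and $\E\tr P=o(T)$, the expected number of unpaired slots is
$o(T)$. Let $\Delta_1$ have entries $\operatorname{sgn}\Delta_{t\bar t}$ at the
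paired positions and $0$ elsewhere. Then $\E|\Delta-\Delta_1|_F^2=o(T)$, so
\eqref{eq:Delta} gives
\begin{equation}\label{eq:auto}
\E|\Delta_1K\Delta_1+K|_F^2=o(T).
\end{equation}
Take the inner product of \eqref{eq:w} with $\Delta_1\circ\Delta_1$, which has
operator norm at most $1$. This yields
\begin{equation}\label{eq:opp}
\E\sum_{t\text{ paired}}(1+w_tw_{\bar t})
=\E\sum_{t\text{ paired}}(1-P_{t\bar t})+o(T)=o(T).
\end{equation}

\emph{Step 6 (pairing the ports).} Call a port \emph{good} if all its slots are
paired and $|K_{\bar t\bar u}|=|K_{tu}|$ for all its consecutive slots $t,u$. The
$(t,u)$ entry of $\Delta_1K\Delta_1$ is $\pm K_{\bar t\bar u}$ if both slots are
paired, and $0$ otherwise. The weights $\beta_{s,\ell}$ are distinct and nonzero.
So by \eqref{eq:auto}, the expected number of ports that are not good is $o(T)$.

In a good port with letter $s^{\pm1}$, the partner of an interior slot $\ell$ meets
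entries of both weights $\beta_{s,\ell}$ and $\beta_{s,\ell+1}$. It is therefore
slot $\ell$ of a port with letter $s^{\pm1}$, and the partners of slots
$\ell\pm1$ are slots $\ell\pm1$ of that same port. Hence a good port is paired,
slot by slot, with one other port with letter $s^{\pm1}$.

If two paired good ports both have the letter $s\in\cS$, the product of their
direction outputs is $w_tw_{\bar t}$, where $t$ is slot $0$ of either port. By
\eqref{eq:opp} and \eqref{eq:parity}, the expected number of such pairs is $o(T)$.
So, apart from $o(T)$ exceptions in expectation, each port $(j,s)$ with $s\in\cS$
is paired slot by slot with a port $(j',s^{-1})$. The partial map $j\mapsto j'$ is
injective. Extend it to a permutation $\sigma_s$ of $[n]$ by a fixed rule. The
resulting action is a function of $Z$, and by \eqref{eq:opp} the expected number
of its faulty wires is $o(T)$.
\end{IEEEproof}

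\begin{thebibliography}{99}

\bibitem{EF}
N.~Elkayam and M.~Feder, ``One-shot information theory via the pairwise error
probability: Lossy, joint source--channel, erasure, and multiuser coding,''
arXiv:2608.15169, 2026.

\bibitem{Arimoto}
S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, pp.~357--359, 1973.

\bibitem{DK}
G.~Dueck and J.~K\"orner, ``Reliability function of a discrete memoryless channel
at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1,
pp.~82--85, 1979.

\bibitem{Ahlswede71}
R.~Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp.
Inf. Theory}, Tsahkadsor, 1971, pp.~23--52.

\bibitem{Liao}
H.~H.~J. Liao, ``Multiple access channels,'' Ph.D. dissertation, University of
Hawaii, 1972.

\bibitem{Dueck}
G.~Dueck, ``The strong converse to the coding theorem for the multiple-access
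channel,'' \emph{J. Combin. Inform. System Sci.}, vol.~6, pp.~187--196, 1981.

\bibitem{Ahlswede82}
R.~Ahlswede, ``An elementary proof of the strong converse theorem for the
multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol.~7,
pp.~216--230, 1982.

\bibitem{BCLV}
L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture
I: Subgroup tests,'' arXiv:2408.00110, 2024.

\bibitem{BCV}
L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II:
Undecidability,'' arXiv:2501.00173, 2025.

\bibitem{Marton86}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf.
Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{LALS}
F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, ``Playing games with multiple
access channels,'' \emph{Nature Communications}, vol.~11, art.~1497, 2020.

\bibitem{FF}
O.~Fawzi and P.~Ferm\'e, ``Multiple-access channel coding with non-signaling
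correlations,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~3, 2024.

\bibitem{Li}
C.~T. Li, ``Undecidability of network coding, conditional information
inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf.
Theory}, vol.~69, no.~6, 2023.

\bibitem{Gauss}
``The uncomputability of Gaussian network capacity,'' preprint, arXiv:2612.51166.

\bibitem{Quantum}
``The uncomputability of quantum capacity,'' preprint, arXiv:2612.19998.

\bibitem{EGC}
A.~El~Gamal and T.~M. Cover, ``Achievable rates for multiple descriptions,''
\emph{IEEE Trans. Inf. Theory}, vol.~28, no.~6, pp.~851--857, 1982.

\bibitem{CPC}
P.~Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE
Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.

\bibitem{NEL}
P.~Noorzad, M.~Effros, and M.~Langberg, ``The unbounded benefit of encoder
cooperation for the $k$-user MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
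no.~5, 2018.

\bibitem{Marton96}
K.~Marton, ``A measure concentration inequality for contracting Markov chains,''
\emph{Geom. Funct. Anal.}, vol.~6, pp.~556--571, 1996.

\bibitem{FKN}
E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is
concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29,
pp.~427--437, 2002.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\end{thebibliography}

\end{document}
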